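# A tight bound for unfair metrical task systems on general metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an unfair metrical task system, the on-line algorithm pays $r_i$ times the off-line cost for tasks served in state $i$, and $s$ times the off-line cost for movement. We determine the randomized competitive ratio in the worst case over $n$-point metric spaces, for every vector $r_1\ge\dots\ge r_n$, up to a constant factor in $s$. The threshold for achieving ratio $\rho>r_1$ is

$$\int_0^1\frac{dp}{\rho-(1-p)r_1-pr_2}+\sum_{j=1}^{\lfloor\lg n\rfloor}\frac{j}{\rho-r_{2^j}}=\Theta(1/s).$$

For spaces of aspect ratio at most $\Delta\ge3$, only the $\Theta(\log\Delta)$ largest terms of the sum are kept.

In particular, equal cost ratios give a worst case of $r+\Theta(s\log^2n)$, however large $r$ is. With unequal ratios, groups of states that are harmless separately can together force an additive loss of $\Omega(\log^2 n)$.

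## 1 Introduction

A Metrical Task System (MTS) [BLS92] consists of $n\ge2$ states and a metric $d$ on them. Tasks arrive one at a time, each specifying a nonnegative cost for every state. After seeing a task, the algorithm moves to a state and pays the distance traveled plus the task's cost there. A randomized on-line algorithm is *$\rho$-competitive* if, on every task sequence fixed in advance, its expected cost is at most $\rho$ times the optimal off-line cost plus a constant.

Bartal, Blum, Burch, and Tomkins [BBBT97] gave the first algorithm with a polylogarithmic ratio on all metric spaces, using Bartal's tree approximations [Bar96]. After improvements in [FM03, FRT04], Bubeck, Cohen, Lee, and Lee [BCLL19] reached $O(\log^2n)$. Bubeck, Coester, and Rabani [BCR23] constructed spaces on which this is optimal.

### 1.1 Unfair task systems

The algorithm of [BBBT97] is recursive. It treats a subspace that has an $r_i$-competitive algorithm as a single state, in which the on-line player is overcharged by the factor $r_i$. This leads to the following problem.

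**Scenario 1** *The states $1,\dots,n$ have cost ratios $r_1\ge\dots\ge r_n>0$, and there is a distance ratio $s>0$. For moving from $k$ to $i$ and serving a task $\tau$, the on-line player pays $s\,d(k,i)+r_i\tau(i)$. The off-line player pays $d(k,i)+\tau(i)$.*

Two bounds for this scenario are proved in [BBBT97]. On a uniform metric the ratio is at most $r_1+O(s\log n)$. On two states it is at most

$$r_1+\frac{r_1-r_2}{e^{(r_1-r_2)/s}-1},\tag{1}$$

which is optimal [BKRS00, Sei99]. For uniform metrics with unequal ratios, the known lower and upper bounds both have the form of a log-sum-exp of the $r_i$ [BBM06, BCLL19].

Less is known for general metrics. The refined guarantees of Coester and Lee [CL19] give $r_1+O(s\log^2n)$, but this bound ignores every ratio except the largest. The lower bound of [BCR23] falls below the trivial bound $r_1$ once $r_1$ is much larger than $s\log^2n$. It then says nothing about the excess over $r_1$, which is the quantity that a recursion accumulates.

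### 1.2 The result

The *aspect ratio* of a metric is its diameter divided by its least nonzero distance. Fix a bound $\Delta\in[3,\infty]$ on it, and put

$$J=\lfloor\lg n\rfloor,\qquad D=\min\{J,\lfloor\log_3\Delta\rfloor\}.$$

Write $\mathrm{top}_D$ for the sum of the $D$ largest entries of a sequence. For $\rho>r_1$ define

$$F(\rho)=\int_0^1\frac{dp}{\rho-(1-p)r_1-pr_2}+\mathrm{top}_D\left(\frac{j}{\rho-r_{2^j}}\right)_{1\le j\le J}.$$

**Theorem 1** *There are absolute constants $K_1,K_2>0$ such that the following hold in Scenario 1, for every $\rho>r_1$.*

*(a) If $sF(\rho)\le K_1$, then every metric of aspect ratio at most $\Delta$ has a $\rho$-competitive randomized algorithm.*

*(b) If $sF(\rho)\ge K_2$, then some metric of aspect ratio at most $\Delta$ has none. For $\Delta=\infty$, this metric depends only on $n$.*

Setting the integral alone equal to $1/s$ gives exactly (1). The case $D=1$ gives $r_1+O(s\log n)$. With $r_i=s=1$ and $\Delta=\infty$ we recover the known $\Theta(\log^2n)$ bound. In general, a space with one scale is governed by the largest of the terms $j/(\rho-r_{2^j})$, and each further scale lets the adversary add another term.

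Our main contribution is the lower bound. Its recursive graphs, random races between branches, and accounting by chunks with an escape price come from [BCR23]. We add two ideas. First, we insert service costs at several depths of the recursion, so that one off-line traversal makes the on-line player lose on every group of states at once. Second, we run each race to completion and track the expected square root of the number of chunks. This loses no constant factor on the inserted costs, which is essential for bounding an additive excess.

The upper bound uses shifted exponential weights [BBN10], with several learning rates and with the sub-algorithms' true costs as input, as in [BCLL19]. We run it on a hierarchy of overlapping clusters, in the spirit of multi-embeddings [BM04, Bar21] and of [EL22]. Guarantees that depend on a point's rank also appear in prioritized embeddings [EFN18].

Section 2 restates the theorem in a more convenient form. Section 3 gives an adversary that uses two states, Section 4 gives an adversary for one scale, and Section 5 combines them. Section 6 presents the matching strategy, and Section 7 works out particular cost ratios.

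## 2 Definitions and intuition

### 2.1 The price of movement

Fix *slacks* $0<\varepsilon_1\le\dots\le\varepsilon_n<1$.

**Definition 1** *An algorithm for the ordinary MTS problem has* price $\Lambda$ *if, for all tasks $c_1,\dots,c_T$ and all paths $x_0,\dots,x_T$, its expected cost is at most*

$$\sum_t\frac{c_t(x_t)}{1-\varepsilon_{x_t}}+\Lambda\sum_td(x_{t-1},x_t)\tag{2}$$

*plus a constant independent of the tasks and the path. We call (2) the* benchmark *of the path.*

Put

$$a_j=\frac{j}{\varepsilon_{2^j}}\quad(1\le j\le J),\qquad G=\frac{\ln(\varepsilon_2/\varepsilon_1)}{\varepsilon_2}+\mathrm{top}_D(a).$$

**Theorem 2** *(a) Every metric of aspect ratio at most $\Delta$ has an algorithm of price $O(G)$.*

*(b) On some metric of aspect ratio at most $\Delta$, every algorithm has price $\Omega(G)$. For $\Delta=\infty$, this metric depends only on $n$.*

All implied constants are absolute.

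**Proof of Theorem 1.** In Scenario 1, set $c_t(i)=r_i\tau_t(i)/s$ and $\varepsilon_i=1-r_i/\rho$. Dividing all costs by $s$ shows that being $\rho$-competitive is the same as having price $\rho/s$.

Let $z=\varepsilon_2/\varepsilon_1$. The integral in $F$, multiplied by $\rho$, equals

$$\frac1{\varepsilon_2}\left(\ln z+\frac{\ln z}{z-1}\right),$$

where the last fraction lies in $[0,1]$ and is read as $1$ at $z=1$. Since $\mathrm{top}_D(a)\ge1/\varepsilon_2$, we have $G\le\rho F(\rho)\le2G$. Now apply Theorem 2. ∎

The lower bound uses two standard facts. The first is the reverse Chernoff bound: for an absolute constant $C_0$ and all $0\le t\le N/2$,

$$\Pr[\mathrm{Bin}(N,\tfrac12)\le N/2-t]\ge\exp\big(-C_0(1+t^2/N)\big).\tag{3}$$

The second is that repetition removes the additive constant. Suppose a random task sequence costs every on-line algorithm at least $A$ in expectation, from any starting state. For each outcome, choose a path that begins and ends at one fixed state. If price $\Lambda$ is achievable, then the expected benchmark of these paths is at least $A$.

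We also use $\Lambda\ge1$, which follows by forcing both players back and forth between two states.

### 2.2 Why the terms add

Suppose the adversary charges service cost $m$ per unit of off-line travel, on a group of states with slack $\varepsilon$. By interleaving these charges at random across $h$ scales, it can make the on-line player pay roughly $(\sqrt m+h)^2$. The benchmark allows $m/(1-\varepsilon)$ for the service. At the best choice of $m$, the difference is $h^2/\varepsilon$, and the price of movement must cover it.

We give different groups of states disjoint ranges of scales in one graph. A single shortest path crosses all the scales, so the same movement must cover the sum of these differences.

## 3 An adversary for two states

**Lemma 1** *On every metric, an achievable price satisfies $\Lambda=\Omega\big((1+\ln(\varepsilon_2/\varepsilon_1))/\varepsilon_2\big)$.*

**Proof.** Scale the metric so that $d(1,2)=1$. Issue $N$ independent tasks. Each costs $1/2$ in state 1, a fair random bit in state 2, and $1$ elsewhere.

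Suppose an algorithm would answer bit 0 in state $x$ and bit 1 in state $y$. Its costs for the two outcomes sum to at least $1$. Indeed, if $(x,y)=(2,1)$, the movement costs already do so, and otherwise the service costs do. The expected on-line cost is therefore at least $N/2$.

Let $Z$ be the sum of the bits. The off-line path starts and ends in state 1. It serves all tasks in state 2 if $Z$ is small, and in state 1 otherwise. We use two choices of parameters.

First take $N=\lceil9\Lambda^2\rceil\le10\Lambda^2$, and use state 2 when $Z\le N/2-3\Lambda$. By (3), this has probability $p\ge e^{-2C_0}$. The expected benchmark is at most $(N/2-p\Lambda)/(1-\varepsilon_2)$. Hence $\varepsilon_2N/2\ge p\Lambda$, so

$$\Lambda\varepsilon_2\ge e^{-2C_0}/5.\tag{4}$$

This proves the lemma if $\varepsilon_1>1/2$.

Otherwise take $N=\lceil6\Lambda/\varepsilon_2\rceil\le7\Lambda/\varepsilon_2$, and use state 2 when $Z\le(1-\varepsilon_2)(N/2-3\Lambda)$. This threshold is nonnegative and within $6.5\Lambda$ of $N/2$. By (3), the event has probability $p\ge\exp(-C_0(1+8\Lambda\varepsilon_2))$.

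The benchmark is at most $N/2-\Lambda$ on this event, and at most $N/2+\varepsilon_1N$ otherwise. Thus $p\Lambda\le\varepsilon_1N$, which gives

$$\ln(\varepsilon_2/\varepsilon_1)\le\ln7+C_0(1+8\Lambda\varepsilon_2).$$

Together with (4), this proves the lemma. ∎

## 4 An adversary for one scale

### 4.1 Runs

We allow infinite task costs until Section 5.2. A *run* is a randomized procedure that issues tasks in consecutive nonempty finite *chunks*. With probability one it halts, after some number $N\ge1$ of chunks. The on-line player sees the procedure's random choices as they are made.

**Definition 2** *A run is a* $(u,P)$-run *if, conditioned on any history after which a chunk begins, every on-line player pays at least $u$ in expectation on that chunk, under these rules.*

- *The player may start the chunk at any point.*
- *On seeing a task, the player may quit, paying $P$ and nothing further.*
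- *If the chunk turns out to be the last, a player who has not quit pays an additional $P$.*

**Lemma 2** *Grouping the chunks of a $(u,P)$-run $g$ at a time gives a $(gu,\,P+(g-1)u)$-run with $\lceil N/g\rceil$ chunks.*

**Proof.** Let $K\ge1$ be the number of chunks in a group that begin before the player quits or the run halts. If quitting and halting cost only $P$, the player's expected cost would be at least $u\,\mathbf E[K]$. Whenever $K<g$, one of these two events has occurred, so the player pays a further $(g-1)u\ge(g-K)u$. ∎

### 4.2 Construction

A *strip of length $L$* is a graph with unit edges and two terminals, its *start* and its *end*, at distance $L$. We require that every vertex lie on a shortest path between the terminals. The diameter of the strip is then $L$.

Given a strip $X$ of length $L$ and an integer $B\ge2$, form a strip $X'$ of length $3L$ as follows. A *branch* consists of three copies of $X$ in series. Take $4B$ branches, and identify all their starts and all their ends. Label the branches $(i,\sigma_1,\sigma_2)$, with $1\le i\le B$ and $\sigma_1,\sigma_2\in\{0,1\}$.

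Each copy of $X$ is embedded isometrically. Folding all branches onto one does not increase distances. Middle copies in different branches are at distance at least $2L$.

Let $\mathcal R$ be a run on $X$. The adversary below maintains a set of *live* copies. To *play* a task of $\mathcal R$ on some live copies, it gives each of them that cost vector, gives cost $0$ to the other live copies, and gives cost $\infty$ to all remaining points. To *request* a set, it issues the task that is $0$ on the set and $\infty$ elsewhere.

**Adversary 1** *Every chunk opens with a request for the union of the live copies. All executions of $\mathcal R$ below are independent.*

1. *The first copies of all branches are live. Play one execution of $\mathcal R$ on all of them simultaneously, chunk by chunk. At the end of its last chunk, choose a fair bit $\sigma_1^*$ and request the set of ends of the first copies having $\sigma_1=\sigma_1^*$.*

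2. *The middle copies having $\sigma_1=\sigma_1^*$ are live, two for each index $i$. Each index has its own execution $\mathcal R_i$, played on its two copies simultaneously. In each chunk, every live index takes one turn, in order.*
   - *Index 1 plays the next chunk of $\mathcal R_1$.*
   - *An index $i>1$ flips a fair coin. On heads, it plays the next two chunks of $\mathcal R_i$, or one if $\mathcal R_i$ halts after it. On tails, it does nothing.*
   - *If $\mathcal R_i$ halts while another index is live, its copies cease to be live, and the union of the remaining live copies is requested.*
   - *When the last execution $\mathcal R_{i^*}$ halts, choose a fair bit $\sigma_2^*$ and request the end of the middle copy of branch $(i^*,\sigma_1^*,\sigma_2^*)$. This ends the chunk and the stage.*

3. *Only the last copy of that branch is live. Play an execution of $\mathcal R$ on it, chunk by chunk.*

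*Finally, group the chunks of the whole sequence three at a time.*

An off-line player can follow branch $(i^*,\sigma_1^*,\sigma_2^*)$. It crosses each of the three copies from start to end while serving one execution of $\mathcal R$. All other tasks cost it nothing.

### 4.3 Performance

**Lemma 3** *There is an absolute constant $\gamma>0$ with the following property. Let $L=5u$, and let $\mathcal R$ be a $(u,4u)$-run on $X$ with $N$ chunks. Then Adversary 1 is a $(3u,12u)$-run on $X'$, and its number $N'$ of chunks satisfies*

$$\mathbf E\sqrt{N'}\ge\mathbf E\sqrt N+\gamma\sqrt{\lg B}.$$

**Proof.** We first show that, before the final grouping, the adversary is a $(u,10u)$-run. Lemma 2 then gives the first assertion. Quitting costs $10u=2L$, so we may assume that the player serves the opening request of the chunk.

Consider the request determined by $\sigma_1^*$ or by $\sigma_2^*$. Its two possible target sets are at distance at least $2L$. Wherever the player stands, this request costs at least $L$ in expectation, even if the player may quit.

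In Stage 3, the player faces a chunk of $\mathcal R$ with a higher charge for quitting or halting, and so pays at least $u$. In Stage 1, folding the branches gives a player for $\mathcal R$ whose cost is no greater. Here the request determined by $\sigma_1^*$ covers the halting charge $4u$.

In Stage 2, suppose the player serves the opening request in a copy of index $i$. Moving to another index or quitting costs at least $2L$. If this happens before the turn of $i$, we are done. If it happens during the turn, regard it as quitting $\mathcal R_i$. If $\mathcal R_i$ halts while the player is present, the player must leave, quit, or face the request determined by $\sigma_2^*$.

Thus quitting and halting each cost at least $L=5u$ in expectation. For $i=1$, the player faces a chunk of a $(u,4u)$-run. For $i>1$, with probability $1/2$ the player faces a chunk of the $(2u,5u)$-run given by Lemma 2. In both cases the expected cost is at least $u$.

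Now we count chunks. Let $N_i$ be the number of chunks of $\mathcal R_i$. Stage 2 has $T=\max_iT_i$ chunks, where $T_1=N_1$ and, for $i>1$, $T_i$ is the number of flips needed to obtain $\lceil N_i/2\rceil$ heads. The lengths of Stages 1 and 3 are distributed as $N$. By concavity,

$$\mathbf E\sqrt{N'}\ge\tfrac23\mathbf E\sqrt N+\tfrac13\mathbf E\sqrt T.\tag{5}$$

Fix $h\ge1$ and $i>1$, and condition on $N_i=\nu$. Put $M=\lceil(\sqrt\nu+h)^2\rceil$ and $t=M/2-\lceil\nu/2\rceil+1$. Then $0\le t\le M/2$. Since $M-\nu\le2h\sqrt M$, we also have $t\le2h\sqrt M$. By (3),

$$\Pr\big[\sqrt{T_i}\ge\sqrt\nu+h\ \big|\ N_i=\nu\big]\ge\Pr[\mathrm{Bin}(M,\tfrac12)\le M/2-t]\ge e^{-5C_0h^2}=:p.$$

Using auxiliary randomness, choose an event $A_i\subseteq\{\sqrt{T_i}\ge\sqrt{N_i}+h\}$ whose probability given $N_i$ is exactly $p$. These events are independent of one another and of $(N_1,\dots,N_B)$.

Let $I$ be the least $i>1$ for which $A_i$ occurs, or $1$ if there is none. Then $N_I$ is distributed as $N$, and so

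$$\mathbf E\sqrt T\ge\mathbf E\sqrt{T_I}\ge\mathbf E\sqrt N+h\big(1-(1-p)^{B-1}\big).$$

Choose $h=\max\{1,\sqrt{\ln(B-1)/(5C_0)}\}$. Then $(B-1)p\ge e^{-5C_0}$, so the last term is $\Omega(\sqrt{\lg B})$. Substituting in (5) completes the proof. ∎

## 5 Combining the adversaries

### 5.1 Construction

Let $S$ be the set of indices of the $D$ largest $a_j$. Put $D_q=|S\cap[2^q,2^{q+1})|$, and let $Q=\{q\ge6:D_q>0\}$. If $Q$ is empty, we use the uniform metric. Otherwise, for $q\in Q$ define

$$n_q=2^{2^q},\qquad \ell_q=\lceil D_q/64\rceil,\qquad \lg B_q=\lfloor2^{q-3}/\ell_q\rfloor,\qquad h_q=\gamma\ell_q\sqrt{\lg B_q}.$$

We have $n_q\le n$ and $\ell_q\le2^{q-6}$. Consequently

$$h_q\ge\gamma,\qquad h_q^2\ge\gamma^2\ell_q2^{q-4}\ge\gamma^2D_q2^{q-10}.\tag{6}$$

Finally, put $\theta_q=\varepsilon_{n_q}/(1-\varepsilon_{n_q})$ and $m_q=\lfloor h_q^2/\theta_q^2\rfloor$.

A *toll* on a strip of length $5u$ is a chunk consisting of one task, which costs $u$ at the start of the strip and $\infty$ elsewhere. Placing tolls in front of a $(u,4u)$-run gives another $(u,4u)$-run.

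**Adversary 2** *Begin with a single edge and the one-chunk run that requests its end. For each $q\in Q$, in decreasing order, place $m_q$ tolls in front of the current run. Then apply the construction of Section 4.2 a total of $\ell_q$ times, with $B=B_q$.*

The initial run is a $(1/5,4/5)$-run because of the halting charge. By Lemma 3, the final run is a $(u,4u)$-run on a strip of length

$$L=5u=3^{\sum_q\ell_q}\le3^D\le\Delta.$$

It remains to number the states. Let $H_q$ be the graph obtained from a single edge by performing only the steps for $q'\le q$. The final strip arises by replacing each edge of $H_q$ with a copy of the strip on which the tolls of step $q$ were placed. Those tolls are therefore paid at vertices of $H_q$.

The logarithm of the number of edges of $H_q$ is

$$\sum_{q'\in Q,\ q'\le q}\ell_{q'}\lg(12B_{q'})\le\sum_{q'\le q}\big(2^{q'-4}+2^{q'-3}\big)\le2^{q-1}.$$

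So $H_q$ has at most $n_q$ vertices. These vertex sets are nested, and the largest is the whole strip. We can therefore number the states so that the vertices of each $H_q$ have numbers at most $n_q$.

Put any unused states at distance $L$ from all other states, and give them infinite cost in every task. The aspect ratio is $L\le\Delta$. When $\Delta=\infty$ we have $S=\{1,\dots,J\}$, so the numbered metric depends only on $n$.

### 5.2 Performance

**Proof of Theorem 2(b).** The indices $j<64$ contribute $O(1/\varepsilon_2)$ to $G$. By Lemma 1, it suffices to prove $\Lambda=\Omega(\sum_{j\in S,\,j\ge64}a_j)$. We may assume that $Q$ is nonempty.

We follow $y=\mathbf E\sqrt N$ through the construction. The function $x\mapsto\sqrt{x^2+m_q}$ is convex, so the tolls of step $q$ raise $y$ to at least $\sqrt{y^2+m_q}$. Lemma 3 then adds at least $h_q$. The step thus increases $y^2$ by at least $(\sqrt{m_q}+h_q)^2$. For the final run,

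$$\mathbf E N\ge\sum_{q\in Q}(\sqrt{m_q}+h_q)^2.$$

Replace each infinite cost by $4u$. Within any chunk, an algorithm that pays such a cost may be regarded as quitting. The halting charge is the only cost in Definition 2 that a real algorithm does not pay. Every on-line algorithm therefore pays at least $u(\mathbf EN-4)$ in expectation.

By the observation following Adversary 1 and induction, the off-line player can cross the strip along a path of length $L$, with no service costs except tolls. Suppose the tolls of step $q$ were placed on a strip of length $L_q$. The path crosses $L/L_q$ copies of that strip and pays $m_qL_q/5$ in each. In all, it pays $m_qu$ for these tolls, in states of slack at most $\varepsilon_{n_q}$.

Including the return to the start, the benchmark is at most $u\sum_q(1+\theta_q)m_q+10u\Lambda$. Hence

$$\sum_{q\in Q}\big(h_q^2+2h_q\sqrt{m_q}-\theta_qm_q\big)\le10\Lambda+4\le14\Lambda.$$

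Our choice of $m_q$ gives $\sqrt{m_q}\le h_q/\theta_q\le\sqrt{m_q}+1$. By the first inequality, each summand is at least $h_q^2+h_q\sqrt{m_q}$. By the second and (6),

$$\frac{h_q^2}{\varepsilon_{n_q}}=h_q^2+\frac{h_q^2}{\theta_q}\le\Big(1+\frac1\gamma\Big)\big(h_q^2+h_q\sqrt{m_q}\big).$$

Using (6) again, $\Lambda=\Omega(\sum_qD_q2^q/\varepsilon_{n_q})$. Each $j\in S\cap[2^q,2^{q+1})$ has $a_j\le2^{q+1}/\varepsilon_{n_q}$, which completes the proof. ∎

## 6 A matching strategy

An algorithm may be described by its probability distribution on the states, with movement charged as transportation distance. We first give a rule for mixing several such algorithms, and then apply it at each node of a tree.

### 6.1 Combining sub-algorithms

Sub-algorithms $0,\dots,k$ announce costs $c_t(i)\ge0$ at each step. A *combiner* then changes its distribution on them from $p$ to $p'$. For a fixed switching cost $\bar d>0$, it pays

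$$\sum_ip_i'c_t(i)+\bar d\sum_i(p_i'-p_i)^+.\tag{7}$$

Choose parameters $g_i\in(0,1/2]$ and $\delta_i>0$ for $i\ge1$, and define

$$\eta_i=\frac{g_i}{2\bar d},\qquad \pi_i=\frac{\ln(1+1/\delta_i)}{\eta_i},\qquad \kappa=\sum_{i\ge1}g_i\delta_i,\qquad A=\bar d+\max_{i\ge1}\frac1{\eta_i}.$$

Put $g_0=\pi_0=0$, and take an empty maximum to be $0$.

**Strategy 1** *Given costs $c$, set*

$$p_i'=\max\Big\{0,\ (p_i+\delta_i)e^{\eta_i((1-g_i)\theta-c(i))}-\delta_i\Big\}\qquad(i\ge1),$$

*where $\theta$ is the largest number in $[0,c(0)]$ for which these values sum to at most $1$. Give the remaining probability to sub-algorithm $0$.*

The value $\theta=0$ is feasible, so the rule is well defined. By continuity, $p_0'>0$ implies $\theta=c(0)$.

**Lemma 4** *Partition any time interval into subintervals $I$, and assign a sub-algorithm $i(I)$ to each. The cost of Strategy 1 over the interval is at most*

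$$A+\sum_I\frac{1+\kappa}{1-g_{i(I)}}\Big(\pi_{i(I)}+\sum_{t\in I}c_t(i(I))\Big).$$

**Proof.** Consider one step. For $i\ge1$, let

$$z_i=\frac1{\eta_i}\ln\frac{p_i'+\delta_i}{p_i+\delta_i}.$$

Then $z_i\ge(1-g_i)\theta-c(i)$, with equality if $p_i'>0$. Define the potential

$$\Phi=\sum_{i\ge1}\frac1{\eta_i}\int_0^{p_i}\frac{x\,dx}{x+\delta_i},\qquad 0\le\Phi\le\max_{i\ge1}\frac1{\eta_i}.$$

Whichever way $p_i$ moves,

$$p_i'z_i=\frac1{\eta_i}\int_{p_i}^{p_i'}\frac{p_i'\,dx}{x+\delta_i}\ge\frac1{\eta_i}\int_{p_i}^{p_i'}\frac{x\,dx}{x+\delta_i}.$$

The first term of (7) is therefore at most $\theta-\theta\sum_ig_ip_i'-(\Phi'-\Phi)$.

Let $U=\sum_{i\ge1}(p_i'-p_i)^+$. Since $(p_0-p_0')^+\le U$, the second term of (7) is at most $2\bar dU+\bar d(p_0'-p_0)$. If $i\ge1$ and $p_i'>p_i$, then

$$p_i'-p_i\le(p_i'+\delta_i)\eta_iz_i\le(p_i'+\delta_i)\eta_i\theta.$$

Thus $2\bar dU\le\theta\sum_ig_ip_i'+\kappa\theta$, and the step costs at most

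$$(1+\kappa)\theta-(\Phi'-\Phi)+\bar d(p_0'-p_0).$$

The cost over the interval is consequently at most $A+(1+\kappa)\sum_t\theta_t$.

Finally, $\theta\le c(0)$, and $\theta\le(c(i)+z_i)/(1-g_i)$ for $i\ge1$. Over any subinterval, the values $z_i$ telescope to at most $\pi_i$. ∎

### 6.2 Strategy

We begin by smoothing the sequence $a$. For $1\le k\le J$, put

$$b_k=\sum_{i\ge0:\ 2^ik\le J}2^{-i/2}a_{2^ik}.$$

**Lemma 5** *We have $b_k\ge1$, $b_{k+1}\le2b_k$, and $\mathrm{top}_D(b)\le4\,\mathrm{top}_D(a)$. Moreover, $\sum_{k\le j}1/b_k\le4\varepsilon_{2^j}$ for every $j\le J$.*

**Proof.** The first claim holds because $a_k\ge1$, and the second because $a_j/j$ is nonincreasing. The third holds because each map $k\mapsto2^ik$ is injective and $\sum_i2^{-i/2}<4$.

For the last claim, given $k\le j$, choose $i$ with $j/2<2^ik\le j$. That term alone gives $b_k\ge\sqrt{kj}/(2\varepsilon_{2^j})$. Now use $\sum_{k\le j}k^{-1/2}\le2\sqrt j$. ∎

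Give state $x$ the weight $\mu(x)=1/(2x^2)$. The total weight is less than $1$, and $\mu(1)=1/2$. For real $m\in(0,5J]$, write $b(m)=b_{\lceil m/5\rceil}$. For $x\ge2$ we have $\lg(1/\mu(x))\le5\lfloor\lg x\rfloor$, so Lemma 5 gives

$$\int_0^{\lg(1/\mu(x))}\frac{dm}{b(m)}\le20\,\varepsilon_x.\tag{8}$$

**The tree.** Each node $v$ has a scale $R_v$ and a nonempty set $X_v$ of states, of diameter at most $10R_v$. The root contains all states, and its scale is the diameter of the space. A node is a leaf if $10R_v$ is less than the least nonzero distance, in which case $X_v$ is a single state.

To form the children of an internal node $v$, put $R=R_v$ and repeat the following steps until $X_v$ is covered.

1. Choose an uncovered point of $X_v$ whose closed ball of radius $R$, taken in the whole space, has the greatest weight.
2. Cover all uncovered points of $X_v$ within distance $2R$ of it. Call these points a *cell*.
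3. Create a child $y$ of scale $R/2$. Its set $X_y$ consists of the points of $X_v$ within distance $R/2$ of the cell. Let $w_y$ be the weight of the ball chosen in step 1.

Each $X_y$ has diameter at most $5R$, as required. Every nonempty subset of $X_v$ of diameter at most $R/2$ lies in the set of some child. The tree has depth $O(\log\Delta)$.

Call the first child *heavy* and the others *light*. For any node $v$, let $W_v$ be the weight of all states within distance $R_v$ of $X_v$. The balls chosen at $v$ are disjoint, so $\sum_yw_y\le W_v$. In particular, a light child has $w_y\le W_v/2$. For $x\in X_y$, the greedy choice gives

$$\mu(\mathrm{Ball}(x,R/2))\le w_y\le W_v\le\mu(\mathrm{Ball}(x,11R)).\tag{9}$$

It follows that no light node contains state 1. The nodes containing state 1 thus form a single path from the root to a leaf.

Associate with a child $y$ of $v$ the interval

$$E_y=\big(\lg(1/W_v),\ \lg(1/w_y)\big].$$

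Its length $|E_y|$ is at least $1$ if $y$ is light. On a path ending at state $x$, inequality (9) shows that intervals five or more levels apart are disjoint. We record the consequence:

$$\text{the intervals on this path lie in }(0,\lg(1/\mu(x))]\text{ and cover each point at most 5 times.}\tag{10}$$

The *class* of $v$ is $k(v)=\lceil\lg(1/W_v)/5\rceil\in\{1,\dots,J\}$. Classes do not decrease down the tree. Put $\beta_v=b_{k(v)}$. By Lemma 5, for every child $y$ of $v$ we have $b(m)\le2\beta_v$ on the initial part of $E_y$ of length $\min\{1,|E_y|\}$. Therefore

$$\int_{E_y}\frac{dm}{b(m)}\ge\frac{\min\{1,|E_y|\}}{2\beta_v}.\tag{11}$$

**Strategy 2** *A leaf stays in its state and announces the cost of the task there. An internal node $v$ mixes its children's distributions by Strategy 1 and announces the cost (7). It takes $\bar d=10R_v$ and uses the heavy child as sub-algorithm $0$.*

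*Let $\zeta=1/1000$. For each light child $y$, the parameters are*

$$g_y=\zeta\int_{E_y}\frac{dm}{b(m)}+\zeta\varepsilon_2\,\mathbf 1[1\in X_v],\qquad \delta_y=\frac{\chi_vw_y}{g_yW_v},$$

*where $\chi_v=\zeta\varepsilon_1$ if $1\in X_v$, and $\chi_v=\zeta/\beta_v$ otherwise. The algorithm follows the distribution of the root.*

By induction, the cost announced by a node bounds the true cost of following its distribution. To see this, first change the mixing probabilities, moving mass a distance at most $10R_v$. Then let each child move its own mass.

### 6.3 Performance

Write $\kappa_v$, $A_v$, and $\pi_y$ for the quantities of Section 6.1 at node $v$ and its child $y$. Set $A_v=0$ at leaves and $\pi_v=0$ at the root.

**Lemma 6** *On a path from the root to a leaf containing $x$, the sum of $\kappa_v+g_y$ over all edges $(v,y)$ is at most $\varepsilon_x/2$. In particular, every $g_y$ is at most $1/2$.*

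**Proof.** The heavy child has the greatest $w$ value. So for every child $y$ of $v$,

$$\kappa_v\le\chi_v(1-w_y/W_v)\le\chi_v\min\{1,|E_y|\}.$$

Apply this along the path to state 1. By (10), the nodes containing state 1 have $\sum\kappa_v\le5\zeta\varepsilon_1$. That path has no light edges, so this settles the case $x=1$.

At every other node, (11) gives $\kappa_v\le2\zeta\int_{E_y}dm/b(m)$. The term $\zeta\varepsilon_2$ in $g_y$ occurs at most once on a path. For $x\ge2$, (8) and (10) therefore bound the sum by

$$5\zeta\varepsilon_1+\zeta\varepsilon_2+3\zeta\cdot5\cdot20\varepsilon_x\le\varepsilon_x/2.\qquad∎$$

For a child $y$ of $v$, let $\beta_y^*$ be the maximum of $b$ on the closed interval $[\lg(1/W_v),\lg(1/w_y)]$. Thus $\beta_y^*\ge\beta_v$. Define

$$\lambda_y=\mathbf 1[y\text{ is light}]\big(\beta_y^*+G\,\mathbf 1[1\in X_v]\big)+\mathbf 1[k(y)\ne k(v)]\,\beta_y,$$

and put $\lambda=0$ at the root.

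**Lemma 7** *We have $A_v=O(R_v\beta_v)$ and $\pi_y=O(R_y\lambda_y)$. The values $\lambda_y$ on any path from the root sum to $O(G)$.*

**Proof.** By (11), every light child of $v$ has $g_y\ge\zeta/(2\beta_v)$. This gives the bound on $A_v$.

For a light child, we also have $g_y\ge\zeta|E_y|/\beta_y^*$ and

$$\ln(1+1/\delta_y)\le|E_y|+\ln(1+g_y/\chi_v).$$

If $1\notin X_v$, the last logarithm is at most $g_y\beta_v/\zeta$. If $1\in X_v$, it is at most $\ln(\varepsilon_2/\varepsilon_1)+g_y/(\zeta\varepsilon_2)$. In that case $g_y\ge\zeta\varepsilon_2$, so this is at most $g_yG/\zeta$. Multiplying by $1/\eta_y=40R_y/g_y$ gives the bound on $\pi_y$.

Now fix a path. The term $G$ occurs on it at most once, and the nodes at which the class changes have distinct classes.

Suppose the closed interval of a light node meets $(5k-5,5k]$. Then its intersection with $[5k-6,5k+1]$ has length at least $1$. By (10), at most 35 light nodes on the path have this property for any given $k$.

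Apart from $G$, the sum therefore consists of $O(\min\{J,\log\Delta\})=O(D)$ terms $b_k$, with each index $k$ used at most 36 times. These terms total $O(\mathrm{top}_D(b))$, which is $O(G)$ by Lemma 5. ∎

**Proof of Theorem 2(a).** Fix an off-line path $x_0,\dots,x_T$, and let $L_t$ be the distance it has traveled by time $t$. We first lift this path to the tree.

For each scale $R$, divide $[0,\infty)$ into the intervals $[iR,(i+1)R)$. Call an interval $I$ *used* if it contains some $L_t$. The states $\{x_t:L_t\in I\}$ have diameter at most $|I|$.

Working down from the root, assign to each used interval $I$ a node $v(I)$ of scale $|I|$ whose set contains these states. At the largest scale, this node is the root. At smaller scales, choose a child of the node assigned to the parent interval. The intervals containing $L_t$ now specify a path from the root to a leaf containing $x_t$.

A *visit* to a node is a maximal time interval during which this path contains the node. Let $V_v$ be the number of visits to $v$. Apply Lemma 4 to every visit to an internal node, partitioned into the visits to its children. By Lemma 6, the factors accumulated on a path to $x$ satisfy

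$$\prod\frac{1+\kappa_v}{1-g_y}\le\frac1{1-\sum(\kappa_v+g_y)}\le\min\Big\{2,\frac1{1-\varepsilon_x}\Big\}.$$

Hence the total cost announced by the root is at most

$$\sum_t\frac{c_t(x_t)}{1-\varepsilon_{x_t}}+2\sum_vV_v(A_v+\pi_v).\tag{12}$$

To bound the terms $A_v$, put $Z_v=V_vR_v\beta_v$. If $y$ is light, or its class differs from its parent's, then $Z_y\le V_yR_y\lambda_y$.

Otherwise $y$ is the heavy child of a node $v$ of the same class. Each visit to $y$ begins either together with a visit to $v$, or immediately after a visit to a light sibling. Therefore

$$Z_y\le\tfrac12Z_v+\sum_{y'\text{ light child of }v}V_{y'}R_{y'}\lambda_{y'}.$$

Every node has at most one heavy child. Summing these inequalities and rearranging gives

$$\sum_vZ_v\le2Z_{\rm root}+4\sum_yV_yR_y\lambda_y.$$

The root is visited once. By Lemma 7, the second sum in (12) is therefore $O(\sum_yV_yR_y\lambda_y)$ plus a constant independent of the tasks and the path.

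Finally, $V_y$ is at most the number of used intervals assigned to $y$. The used intervals containing any real number $\ell$ are assigned to the nodes of a single path from the root. By Lemma 7,

$$\sum_yV_yR_y\lambda_y\le\sum_{I\text{ used}}|I|\,\lambda_{v(I)}=\int_0^{L_T+R_{\rm root}}\sum_{\text{used }I\ni\ell}\lambda_{v(I)}\,d\ell=O(G)\,(L_T+R_{\rm root}).$$

Substituting in (12) shows that Strategy 2 has price $O(G)$. ∎

## 7 Results for specific cost ratios

We begin with equal ratios. The upper bounds in the first corollary follow already from [CL19]. The lower bounds show that they cannot be improved at any level of unfairness.

**Corollary 8** *In the worst case over $n$-point metrics, the following hold.*

*(a) If all cost ratios equal $r$, the optimal competitive ratio is $r+\Theta(s\log^2n)$, for all $r,s>0$.*

*(b) Let $0<\epsilon\le1$. Suppose an algorithm for the ordinary MTS problem must pay at most $(1+\epsilon)\alpha+\Lambda\beta$ plus a constant, against every off-line solution with service cost $\alpha$ and movement cost $\beta$. The least possible $\Lambda$ is $\Theta(\epsilon^{-1}\log^2n)$.*

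**Proof.** For (a), use $F(\rho)=\Theta(J^2)/(\rho-r)$ in Theorem 1. For (b), take every $\varepsilon_i=\epsilon/(1+\epsilon)$ in Theorem 2. ∎

On a uniform metric, [BBBT97, Section 7] achieves $\Lambda=O(\epsilon^{-1}\log n)$. Part (b) shows that extending this to all metrics costs a further logarithmic factor, however small $\epsilon$ is. For instance, $O(\log^2n+\epsilon^{-1}\log n)$ is impossible.

Part (a) suggests that unequal ratios should give $\max_i\{r_i+O(s\log^2(2i))\}$. This is false.

**Corollary 9** *For every $K>0$ there is $\eta>0$ such that the following holds for all large $n$. Let $s=1$ and $r_i=r-K\lg^2i$, where $r>K\lg^2n$. On some $n$-point metric, every algorithm has competitive ratio at least $r+\eta\lg^2n$.*

**Proof.** At $\rho=r+\eta\lg^2n$, we have

$$F(\rho)\ge\sum_{j=1}^J\frac{j}{\eta\lg^2n+Kj^2}\ \longrightarrow\ \frac1{2K}\ln\Big(1+\frac K\eta\Big)\qquad(n\to\infty).$$

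For small enough $\eta$, the limit exceeds $K_2$. ∎

Take $K$ to be a large constant in this example. For every $m\ge2$, Corollary 8(a) shows that the states numbered from $m$ to $m^2$, taken alone, have ratio below $r$ on every metric. On a uniform metric, Theorem 1 gives ratio $r+O(1)$ for all the states together. The large excess comes from placing different groups at different scales.

The last corollary says exactly how fast the cost ratios must decrease.

**Corollary 10** *Let $\varphi$ be a positive nondecreasing function on the positive integers. For each $n$, choose $\rho>\varphi(n)$ and put $r_i=\rho-\varphi(i)$. There is a distance ratio $s>0$, independent of $n$, for which ratio $\rho$ is achievable on every $n$-point metric if and only if*

$$\sum_{i\ge2}\frac{\log i}{i\,\varphi(i)}<\infty.$$

**Proof.** By Theorem 1, such an $s$ exists exactly when $F(\rho)$ is bounded in $n$. The integral in $F$ does not depend on $n$. The remaining sum is bounded exactly when $\sum_jj/\varphi(2^j)$ converges. Grouping the terms of the stated series between consecutive powers of two shows that the two conditions agree. ∎

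Thus gaps growing like $\log^2i\,(\log\log i)^{1+\delta}$ suffice for every $\delta>0$, while gaps growing like $\log^2i\,\log\log i$ do not.

## 8 Conclusions

Theorem 1 determines the worst-case competitive ratio of an unfair task system from its cost ratios and a bound on its aspect ratio, up to a constant factor in the distance ratio. The two-state and uniform bounds of [BBBT97] and the $\Theta(\log^2n)$ bound for ordinary task systems all appear within this one condition.

The theorem does not describe individual metric spaces. If a particular space has ordinary competitive ratio $c$, is its ratio with equal cost ratios $r\ge1$ and $s=1$ always $r+\Theta(c)$? This holds for uniform spaces and for the spaces of Section 5 with $\Delta=\infty$. We do not know the answer in general.
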